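# On Sharp Error Estimates in Total Variation Penalization for Inverse Interferometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of accuracy of the total variation method of Fitzpatrick and Keeling for axisymmetric inverse interferometry. The method minimizes an $L^1$ residual for the Abel transform, plus $\mu$ times the anisotropic total variation, over piecewise constant functions on a uniform grid of width $h$. Their theorem gives convergence, without a rate, when $\mu$ tends to zero slowly enough. For $0\le\mu\le1$, densities of total variation at most $M$, and $L^1$ data errors at most $\delta$, we prove that the worst case $L^1$ error is comparable to $M(h+\sqrt\mu)+\delta/(h+\sqrt\mu)$. We also find the order of the error away from the axis and, for small data errors and a smoothing parameter at most $M$, its order when the cost functional is smoothed. With exact data, the unsmoothed method converges in $L^1$ for every density of bounded variation if and only if $\mu\to0$, and for every integrable density if and only if $\mu=O(h^2)$. The main tool is an $L^1$ stability estimate for the discrete Abel transform which holds up to the axis.

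## 1 Introduction and Motivation

In this paper, we study the recovery of an axisymmetric density from its line integrals by total variation penalization. A computed reconstruction depends on the grid, the penalty parameter, the data error, and any smoothing used to make the cost differentiable. Fitzpatrick and Keeling [5] proved by compactness that the reconstructions converge when the parameters are suitably coupled. Our aim is to find the size of the error and to decide which couplings are needed.

### 1.1 The Basic Problem

We use the setting of [5, Section 4], with the physical constants set equal to one. The flow-field domain $F$, with coordinates $(x,r)$, and the measurement domain $P$, with coordinates $(x,y)$, are both the square $(0,1)^2$. A density $f\in L^1(F)$ produces the fringe shift

$$
\Phi f(x,y)=\int K(y,r)f(x,r)\,dr,\qquad K(y,r)=\begin{cases} r/\sqrt{r^2-y^2} & y<r\\ 0&\text{otherwise.}\end{cases}\tag{1.1}
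$$

We write $\|\cdot\|$ for the $L^1$ norm, so that $\|\Phi f\|\le\frac\pi2\|f\|$. The total variation is $TV(f)=|\partial_xf|(F)+|\partial_rf|(F)$, which is called $TV_1$ in [5].

Let $h=1/N$, and let $X^N$ be the space of functions which are constant on the cells of the uniform $N\times N$ grid. Let $\Pi$ denote averaging over these cells, and let $\Phi^N$ be the restriction of $\Pi\Phi$ to $X^N$. For $\gamma\ge0$, set $\varphi_\gamma(t)=\sqrt{\gamma^2+t^2}-\gamma$. Given data $g\in L^1(P)$ and $\mu\ge0$, the cost functional on $X^N$ is

$$
J(\chi)=D(\Phi^N\chi-\Pi g)+\mu U(\chi),\qquad D(v)=\int_P\varphi_\gamma(v),\qquad U(\chi)=h^2\sum\varphi_\gamma(\Delta\chi/h).\tag{1.2}
$$

The sum is over the interior cell edges, and $\Delta\chi$ is the jump across an edge. For $\gamma=0$, we have $D=\|\cdot\|$ and $U=TV$, and $J$ is the functional (4.9) of [5]. For $\gamma>0$, it is the functional (4.14) of [5], up to an additive constant. Throughout, $f_N$ denotes any minimizer of $J$.

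Theorems 4.1 and 4.2 of [5] show that if $g=\Phi f^*$ for a unique $f^*\in BV(F)$, if $\gamma_N\to0$, and if $\mu_N\to0$ slowly enough, then $\|f_N-f^*\|\to0$. The proof requires functions $\tilde f_N\in X^N$ such that

$$
\|\tilde f_N-f^*\|\to0,\qquad TV(\tilde f_N)\to TV(f^*),\qquad \mu_N^{-1}\|\Phi^N\tilde f_N-\Pi g\|\to0.\tag{1.3}
$$

### 1.2 Regularization and Discretization of Abel's Equation

Piecewise constant approximation in $BV$ was also studied in [1]. Pöschl, Resmerita, and Scherzer [11] developed a general theory of discretized regularization with Hilbert space residuals. They prove convergence under a condition like Eq. (1.3), and rates in a Bregman distance under a source condition. Rates for solutions with some Besov smoothness, which need not have bounded variation, are given in [8].

The closest quantitative results known to us are those of Gorenflo and Vessella [6] and Zhang and Schaeffer [13]. The first work contains a conditional $L^1$ stability estimate, with exponent $2/3$, for integration of order one half. The second proves $L^1$ and $L^2$ stability estimates for the Abel transform on $BV$, and it derives error bounds for total variation regularization with an $L^2$ residual. Those bounds concern the undiscretized problem, and their norms carry the weight $r$, which vanishes on the axis.

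Discretization can also act as a regularization by itself; see [9] and [7]. Galerkin and quadrature methods for kernels $k(y,r)|r-y|^{-\alpha}$, with $k$ smooth and nonzero on the diagonal, are analyzed in [3], [4], [10]. We take from this literature the idea of proving stability through power series and Wiener's lemma. For Eq. (1.1), however, the factor $k=r/\sqrt{r+y}$ is not smooth at the axis and vanishes there, so a separate argument is needed.

### 1.3 Problems of Parameter Choice

To measure the error at a distance $a\in[0,\frac12]$ from the axis, we set $\|f\|_a=\int_{F\cap\{r>a\}}|f|$. We define lengths $s\ge0$ and $\sigma$ by

$$
s^3(a+s)=\mu^2,\qquad \sigma=h+s.\tag{1.4}
$$

Thus $s=\sqrt\mu$ for $a=0$, and $s\asymp\min\{\mu^{1/2},\mu^{2/3}a^{-1/3}\}$ in general. The constants implied by $\asymp$, and the positive constants $c$ and $C$, are absolute unless we say otherwise. For $M>0$ and $\delta\ge0$, the worst case error is

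$$
E_a=\sup\big\{\|f_N-f^*\|_a:\ TV(f^*)\le M,\ \|g-\Phi f^*\|\le\delta,\ f_N\text{ minimizes }J\big\}.
$$

Our main result, Theorem 4.1, states that for $\gamma=0$, all $N$, and all $0\le\mu\le1$,

$$
E_a\asymp M\sigma+\frac{\delta}{\sqrt{\sigma(a+\sigma)}}.\tag{1.5}
$$

No source condition and no relation among $h$, $\mu$, and $\delta$ is assumed. Theorem 4.2 gives the order of $E_0$ for $0\le\gamma\le M$ and $\delta\le M(h+\sqrt\mu)^2$.

Theorem 4.3 replaces Eq. (1.3) by necessary and sufficient conditions. With exact data and bounded $\gamma_N$, convergence holds for all $f^*\in BV(F)$ exactly when $\mu_N\to0$. If $\gamma_N=O(h)$, convergence for all $f^*\in L^1(F)$ holds exactly when $\mu_N=O(h^2)$ in the case $a=0$, and exactly when $\mu_N=O(h^{3/2})$ in the case $a>0$.

The best parameter choices lie outside the range allowed by Eq. (1.3). We shall see that, for a density with one jump, that condition forces $\mu_N/h^{3/2}\to\infty$ along odd $N$. For such a sequence, with $\gamma=\delta=0$, the error $E_0$ is not even $O(h^{3/4})$, whereas $\mu_N=O(h^2)$ gives $E_0=O(h)$.

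## 2 Error Bounds for Regularized Minimal Residual Problems

We first derive upper bounds from three stability assumptions, which are verified in Section 3. We use the standard inequalities

$$
\|\Pi f\|\le\|f\|,\qquad \|f-\Pi f\|\le h\,TV(f),\qquad TV(\Pi f)\le TV(f),\qquad TV(\chi)\le4h^{-1}\|\chi\|\quad(\chi\in X^N).\tag{2.6}
$$

The function $\varphi_\gamma$ is even and 1-Lipschitz, and $|t|-\gamma\le\varphi_\gamma(t)\le|t|$. The identity $t^2=\varphi_\gamma(t)^2+2\gamma\varphi_\gamma(t)$ gives

$$
|t|\le\varphi_\gamma(t)+\sqrt{2\gamma\varphi_\gamma(t)},\qquad 2\gamma\varphi_\gamma(t)\le t^2.\tag{2.7}
$$

There are fewer than $2N^2$ interior edges. Hence, with the Cauchy-Schwarz inequality,

$$
U(\chi)\le TV(\chi)\le U(\chi)+2\min\big\{\gamma,\sqrt{\gamma U(\chi)}\big\}.\tag{2.8}
$$

### 2.1 Stability Assumptions

For $\lambda>0$, define the weight $W_\lambda(y)=[\lambda(y+a+\lambda)]^{-1/2}$. The following conditions are to hold for all $N$ and all $a\in[0,\frac12]$.

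**(S1)** For all $\chi\in X^N$,
$$\|\chi\|_a\le C\int_PW_h\,|\Phi^N\chi|.$$
In particular, $\Phi^N$ is invertible.

**(S2)** The projection $Q^N=(\Phi^N)^{-1}\Pi\Phi$ satisfies
$$\|f-Q^Nf\|\le C\|f-\Pi f\|\qquad\forall f\in L^1(F).$$

**(S3)** For all $\chi\in X^N$ and $0<\lambda\le2$,
$$\|\chi\|_a\le C\lambda\,TV(\chi)+C\int_PW_\lambda\,|\Phi^N\chi|.$$

The first two conditions correspond to robustness and quasi-optimality in the theory of projection methods [9], [7]. The third is a discrete, weighted counterpart of the conditional stability estimates of [6], [13].

By **(S1)**, the continuous functional $J$ is coercive on $X^N$, so it has minimizers even when $\mu=0$. By **(S2)** and Eq. (2.6), with the last inequality there applied to $Q^Nf-\Pi f$,

$$
\|Q^Nf\|\le C\|f\|,\qquad\|f-Q^Nf\|\le Ch\,TV(f),\qquad TV(Q^Nf)\le C\,TV(f).\tag{2.9}
$$

For exact data, $Q^Nf^*$ has zero discrete residual. It will take the place of $\tilde f_N$ in Eq. (1.3).

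### 2.2 Accuracy of Minimizers

Define
$$\omega(t)=\big[t\log(2+1/t)\big]^{1/3}\quad(0<t\le1),\qquad\omega(0)=0.$$
This function is increasing, and $t\le\omega(t)\le\min\{2,Ct^{2/7}\}$. We begin with a comparison lemma.

**Lemma 2.1** Assume **(S1-3)** and $0\le\mu\le1$. Let $B>0$ and $\gamma\le B$. If $q\in X^N$ satisfies $TV(q)\le B$ and $\|\Phi^Nq-\Pi g\|\le\mu B$, then
$$\|f_N-q\|_a\le CB\,[s+\omega(\gamma\mu/B)].$$

*Proof.* We have $J(f_N)\le J(q)\le2\mu B$. If $\mu=0$, this implies $f_N=q$. Otherwise, let $u=f_N-q$. By Eq. (2.8) and the Lipschitz property of $\varphi_\gamma$,
$$TV(u)\le5B,\qquad D(\Phi^Nu)\le3\mu B.$$
Put $t=\gamma\mu/B$ and $\lambda=\max\{s,\omega(t)\}$. By **(S3)** and Eq. (2.7),
$$\|u\|_a\le CB\big[\lambda+\mu\|W_\lambda\|_{L^\infty}+\sqrt t\,\|W_\lambda\|_{L^2}\big].$$
By Eq. (1.4), $\mu\|W_\lambda\|_{L^\infty}\le\mu[s(a+s)]^{-1/2}=s$. If $t>0$, then $\lambda\ge\omega(t)\ge t$, and so
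$$t\|W_\lambda\|_{L^2}^2\le t\lambda^{-1}\log(1+1/\lambda)\le\omega(t)^2.$$
These estimates prove the lemma. ∎

**Theorem 2.1** Assume **(S1-3)** and $0\le\mu\le1$. Let $TV(f^*)\le M$ and $\|g-\Phi f^*\|\le\delta$.

(i) If $\gamma=0$, then $\|f_N-f^*\|_a\le C\big[M\sigma+\delta/\sqrt{\sigma(a+\sigma)}\,\big]$.

(ii) If $a=0$ and $0\le\gamma\le M$, then $\|f_N-f^*\|\le CB[\sigma+\omega(\gamma\mu/B)]$, where $B=M+\delta/\sigma^2$.

*Proof.* (i) Take $q=Q^Nf^*$. By Eq. (2.9),
$$\|q-f^*\|\le ChM,\qquad TV(q)\le CM,\qquad\|\Phi^Nq-\Pi g\|\le\delta.$$
If $s\ge h$, Lemma 2.1 gives $\|f_N-q\|_a\le Cs(M+\delta/\mu)$. This suffices, since $s/\mu=[s(a+s)]^{-1/2}$ and $s\le\sigma\le2s$.

If $s<h$, we use
$$\|\Phi^N(f_N-q)\|\le J(q)+\delta\le2\delta+C\mu M.$$
By **(S1)**, $\|f_N-q\|_a\le C(\delta+\mu M)/\sqrt{h(a+h)}$. This suffices, since now $\mu\le h\sqrt{h(a+h)}$ and $h\le\sigma\le2h$.

(ii) If $\sqrt\mu\ge h$, keep $q=Q^Nf^*$ and note that $\delta\le4\mu B$. If $\sqrt\mu<h$, take instead $q=(\Phi^N)^{-1}\Pi g$. Then **(S1)** gives $\|q-Q^Nf^*\|\le C\delta/h$, and Eq. (2.6) gives $TV(q)\le C(M+\delta/h^2)$. In both cases,
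$$\|q-f^*\|\le C\sigma B,\qquad TV(q)\le CB,\qquad\|\Phi^Nq-\Pi g\|\le4\mu B.$$
Apply Lemma 2.1 with a constant multiple of $B$, and use the monotonicity of $\omega$. ∎

## 3 Piecewise Constant Approximation of the Abel Transform

Since $\Phi$ acts only in the radial variable, most of this section concerns integrable functions of bounded support on $(0,\infty)$. Let $I_j=(j-1,j)$, and let $e_j$ be its characteristic function. We identify finite combinations of the $e_j$ with sequences in $\ell^1$. Let $\Pi_\lambda$ denote averaging over the intervals $\lambda I_j$.

On combinations of the $e_j$, the operator $A=\Pi_1\Phi$ has the matrix
$$A_{jk}=\int_{I_j}\int_{I_k}K(y,r)\,dr\,dy.$$
It is upper triangular with positive diagonal, so it is a bijection on finitely supported sequences. Because $K$ is homogeneous of degree zero, $\Phi^N$ acts in each column of cells as $h$ times the leading $N\times N$ block of $A$.

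### 3.1 A Simple Example

The projection $Q^N$ overshoots at a jump. Let $f^*$ be the characteristic function of $\{r<\frac12\}$, so that $TV(f^*)=1$, and let $N=2k-1$. The jump lies in the middle of the $k$th row of cells. The function $Q^Nf^*$ is independent of $x$, and its values $v_j$ on the rows vanish for $j>k$.

The transform of the characteristic function of $(0,t)$ is $(t^2-y^2)_+^{1/2}$. Write the equations for $v_k$ and $v_{k-1}$ in grid units and divide them by $\frac23\sqrt{2k}$. As $k\to\infty$, they tend to
$$v_k=2^{-3/2},\qquad v_{k-1}+(2^{3/2}-2)v_k=(3/2)^{3/2}-2^{-3/2}.$$
Therefore

$$
v_{k-1}-v_{k+1}\to\frac{3\sqrt3+1}{2\sqrt2}-1>1.19.\tag{3.10}
$$

Thus $TV(Q^Nf^*)$ need not converge to $TV(f^*)$. Section 2 requires only that it remain bounded.

### 3.2 Stability of the Discrete Transform

The first estimate expresses the effect of cancellation.

**Lemma 3.1** If $w$ is supported in an interval of length $\lambda$ and $\int w=0$, then
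$$\int_0^\infty y^{-1/2}|\Phi w(y)|\,dy\le2\pi\sqrt\lambda\,\|w\|.$$
The same inequality holds for $w=f-\Pi_\lambda f$, for any integrable $f$ of bounded support.

*Proof.* Let $0<r<b$. We have $K(y,r)\ge K(y,b)$ for $y<r$, while $\int y^{-1/2}K(y,r)\,dy$ is a constant multiple of $\sqrt r$ and so increases with $r$. Hence
$$
\int_0^\infty\frac{|K(y,r)-K(y,b)|}{\sqrt y}\,dy\le2\int_r^b\frac{K(y,b)}{\sqrt y}\,dy\le\int_r^b\frac{2\sqrt b\,dy}{\sqrt{y(b-y)}}=4\sqrt b\arcsin\sqrt{1-\frac rb}\le2\pi\sqrt{b-r}.
$$
Take $b$ to be the right endpoint of the given interval, and write $\Phi w(y)=\int[K(y,r)-K(y,b)]w(r)\,dr$. This gives the first assertion. The second follows by summing over the intervals $\lambda I_j$. ∎

For $t>0$, let $p_t(r)=\frac2\pi(t^2-r^2)^{-1/2}$ on $(0,t)$, with $p_t=0$ elsewhere, and set $p_0=0$. For $t>0$, the function $p_t$ has integral one. The classical identity

$$
\int_y^t\frac{r\,dr}{\sqrt{(r^2-y^2)(t^2-r^2)}}=\frac\pi2\tag{3.11}
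$$

shows that $\Phi p_t$ is the characteristic function of $(0,t)$. For $0<t\le b$, we have $p_t\ge p_b$ on $(0,t)$, so $\|p_t-p_b\|=\frac4\pi\arccos(t/b)$. Consequently,

$$
\|p_t-p_b\|\le2\sqrt{1-t/b}\qquad(0\le t\le b).\tag{3.12}
$$

We can now prove the basic stability estimate.

**Proposition 3.1** For all $j\ge1$, the function $A^{-1}e_j$ is supported in $[0,j]$ and satisfies $\|A^{-1}e_j\|\le Cj^{-1/2}$.

*Proof.* The statement about the support follows from triangularity. For $v$ of bounded variation and bounded support, define
$$Lv=-\int_{(0,\infty)}p_t\,dv(t).$$
This is Abel's inversion formula. By Eq. (3.11), $L$ maps $(k^2-y^2)_+^{1/2}$ to the characteristic function of $(0,k)$, and hence $L\Phi e_k=e_k$.

Let $R$ be the matrix of $\Pi_1L$, so that $Re_j=\Pi_1(p_j-p_{j-1})$. It is upper triangular with positive diagonal, and $\|Re_j\|\le2j^{-1/2}$ by Eq. (3.12). Set $H=RA$. It suffices to prove that

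$$
\|\chi\|\le C\|H\chi\|\tag{3.13}
$$

for finitely supported sequences $\chi$, since we may then take $\chi=A^{-1}e_j$. We do so by comparing $H$ with a Toeplitz matrix.

*Step 1: decay of the columns.* Fix $k$. The function $\Phi e_k$ increases on $(0,k-1)$, decreases on $I_k$, and takes values in $[0,\sqrt{2k-1}]$. Also,
$$0\le\partial_yK(y,r)\le y^{1/2}(r-y)^{-3/2}\qquad(y<r).$$
Let $o_j$ be the oscillation of $\Phi e_k$ on $I_j$. Using the derivative bound for $j\le k-2$ and the bound on the values for $j\ge k-1$, we get
$$o_j\le Cj^{1/2}(k-j+1)^{-3/2}\qquad(1\le j\le k).$$
Let $v_j$ equal $(\Pi_1-I)\Phi e_k$ on $I_j$ and zero elsewhere. Then
$$He_k=e_k+\Pi_1\sum_{j\le k}Lv_j.$$
The measure $dv_j$ is carried by $[j-1,j]$ and has total variation at most $3o_j$. Thus $\|Lv_1\|\le3o_1$. For $j\ge2$, its integral is zero, so $Lv_j=-\int(p_t-p_j)\,dv_j(t)$. By Eq. (3.12), we obtain in all cases
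$$\|Lv_j\|\le C(k-j+1)^{-3/2}.$$
In particular, $\|He_k\|\le C$.

Now let $n\ge1$ and $z=k-2n>0$. If $k-n<j\le k$ and $j-1\le t\le j$, then $t-z\ge n$ and $t\ge j/2$. Hence
$$\int_0^z|p_t-p_j|=\frac2\pi\Big(\arcsin\frac zt-\arcsin\frac zj\Big)\le(t^2-z^2)^{-1/2}\le C(jn)^{-1/2}.$$
For these $j$, it follows that $\int_0^z|Lv_j|\le Cn^{-1/2}(k-j+1)^{-3/2}$. The terms with $j\le k-n$ have total norm at most $Cn^{-1/2}$. Therefore

$$
\sum_{i\le k-2n}|H_{ik}|\le Cn^{-1/2}.\tag{3.14}
$$

*Step 2: limits of the columns.* For $m\ge0$, put
$$\beta_m=2(\sqrt{m+1}-\sqrt m),\qquad\kappa_m=\int_0^1\!\!\int_0^1(m+\xi-\zeta)^{-1/2}\,d\xi\,d\zeta,$$
where the integrand is zero if $m+\xi-\zeta\le0$. Set $\beta_{-1}=0$. For fixed $m$, the definitions of $A$ and $R$ give
$$\sqrt{2/k}\,A_{k-m,k}\to\kappa_m,\qquad\sqrt{2k}\,R_{k-m,k}\to\tfrac2\pi(\beta_m-\beta_{m-1})\qquad\text{as }k\to\infty.$$
Thus, for fixed $n$,
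$$H_{k-n,k}=\sum_{m=0}^nR_{k-n,k-m}A_{k-m,k}\to\tau_n:=\frac1\pi\sum_{m=0}^n(\beta_{n-m}-\beta_{n-m-1})\kappa_m.$$
By Fatou's lemma, $\sum|\tau_n|<\infty$. Define $Te_k=\sum_{0\le n<k}\tau_ne_{k-n}$. The convergence of the entries and Eq. (3.14) imply that $\|(H-T)e_k\|\to0$.

*Step 3: invertibility of $T$.* The power series with coefficients $\tau_n$, $\beta_n$, and $\kappa_n$ satisfy
$$\pi\tau(z)=(1-z)\beta(z)\kappa(z)\qquad(|z|<1).$$
Both $\beta_m$ and $\kappa_m$ decrease strictly to zero. For $\kappa_m$, this follows from the integral when $m\ge1$, and from the values $\kappa_0=\frac43$ and $\kappa_1=\frac43(2\sqrt2-2)$. Now
$$(1-z)\kappa(z)=\sum_{m\ge1}(\kappa_{m-1}-\kappa_m)(1-z^m).$$
The right side is continuous on the closed unit disk and has positive real part there except at $z=1$. The same holds for $(1-z)\beta(z)$. Their product is $\pi(1-z)\tau(z)$, so $\tau(z)\ne0$ for $|z|\le1$, $z\ne1$.

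Since $\beta_m\sim\kappa_m\sim m^{-1/2}$, both $\beta(z)$ and $\kappa(z)$ are asymptotic to $\sqrt{\pi/(1-z)}$ as $z\uparrow1$. Hence $\tau(1)=1$.

Wiener's lemma [12, Chapter 18] states that the reciprocal of a nowhere vanishing, absolutely convergent Fourier series is again an absolutely convergent Fourier series. Since $1/\tau$ is holomorphic in the disk and continuous on its closure, its Taylor coefficients are therefore absolutely summable. Triangular Toeplitz matrices multiply as their power series do. Thus $T$ has an upper triangular inverse which is bounded on $\ell^1$.

*Step 4: the cells near the axis.* The matrix $T^{-1}H-I$ is upper triangular, and the norms of its columns tend to zero. Choose $k_0$ so that these norms are at most $\frac12$ for $k>k_0$. Write $\chi=\chi'+\chi''$, where $\chi'$ contains the first $k_0$ components. Beyond the index $k_0$, the sequences $T^{-1}H\chi$ and $T^{-1}H\chi''$ agree. Hence
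$$\|\chi''\|\le2\|T^{-1}H\chi\|\le C\|H\chi\|.$$
The leading $k_0\times k_0$ block of $H$ is a fixed invertible matrix, so
$$\|\chi'\|\le C\|H\chi'\|\le C(\|H\chi\|+\|\chi''\|).$$
This proves Eq. (3.13). ∎

### 3.3 Verification of the Assumptions

Proposition 3.1 applies, after scaling, on every uniform grid. We obtain **(S3)** by using it on grids coarser than the computational one.

**Proposition 3.2** Conditions **(S1-3)** hold. Moreover,

$$
\|\Pi\Phi(f-\Pi f)\|\le2\pi h^{3/2}TV(f)\qquad\forall f\in BV(F).\tag{3.15}
$$

*Proof.* In one variable, let $Q_\lambda f$ be the step function of bounded support on the intervals $\lambda I_j$ which satisfies $\Pi_\lambda\Phi Q_\lambda f=\Pi_\lambda\Phi f$. By scaling,
$$Q_\lambda f(r)=\sum_j\lambda^{-2}\Big(\int_{\lambda I_j}\Phi f\Big)(A^{-1}e_j)(r/\lambda).$$
Proposition 3.1 gives

$$
\int_a^\infty|Q_\lambda f|\le C\sum_{j\lambda>a}\frac1{\lambda\sqrt j}\Big|\int_{\lambda I_j}\Phi f\Big|.\tag{3.16}
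$$

If $y\in\lambda I_j$ and $j\lambda>a$, then $(\lambda\sqrt j)^{-1}$ is at most $\sqrt3\,W_\lambda(y)$, and also at most $(\lambda y)^{-1/2}$. The first bound, with $\lambda=h$, yields **(S1)** after integration in $x$. The second, with $a=0$ and Lemma 3.1, yields

$$
\|Q_\lambda f-\Pi_\lambda f\|=\|Q_\lambda(f-\Pi_\lambda f)\|\le C\|f-\Pi_\lambda f\|.\tag{3.17}
$$

For $f\in L^1(F)$, let $\bar f$ be obtained by averaging in $x$ across each column of cells. In each column, $Q^Nf=Q_h\bar f$ and $\Pi f=\Pi_h\bar f$. Also, $\|\bar f-\Pi f\|\le\|f-\Pi f\|$. Thus Eq. (3.17) gives **(S2)**, and Lemma 3.1 with Eq. (2.6) gives Eq. (3.15).

To prove **(S3)**, first let $\lambda$ be a multiple of $h$. Consider $\chi\in X^N$ in one column, and extend $\chi$ and $\Phi^N\chi$ by zero beyond $1$. Then $\Phi\chi$ and $\Phi^N\chi$ have the same integral over each $\lambda I_j$. If $V$ is the variation of $\chi$ on $(0,1)$, the variation of its extension is
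$$V+|\chi(1-)|\le2V+2\int_{1/2}^1|\chi|.$$
By Eq. (3.17), $\|\chi-Q_\lambda\chi\|$ is at most $C\lambda$ times this quantity. Adding Eq. (3.16) and integrating in $x$, we find
$$\|\chi\|_a\le C_1\lambda\big[TV(\chi)+\|\chi\|_a\big]+C\int_PW_\lambda|\Phi^N\chi|,$$
with an absolute constant $C_1\ge1$. Let $\lambda_0=1/(4C_1)$. If $\lambda\le2\lambda_0$, the term $\|\chi\|_a$ on the right can be absorbed.

Since $W_\lambda$ decreases with $\lambda$, rounding up to a multiple of $h$ proves **(S3)** for $h<\lambda\le\lambda_0$. For $\lambda\le h$, it follows from **(S1)**. For $\lambda_0<\lambda\le2$, it follows from the case $\lambda=\lambda_0$, because $W_{\lambda_0}\le CW_\lambda$. ∎

## 4 Total Variation Regularization

Theorem 2.1 now applies to the interferometry problem. In this section we prove lower bounds, and then we characterize the convergent parameter sequences.

### 4.1 Sharp Error Estimates

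For $0<\lambda\le\frac14$, let $d_\lambda(x,r)$ equal $1$ for $a<r<a+\lambda$, equal $-1$ for $a+\lambda<r<a+2\lambda$, and vanish elsewhere. Then $\|d_\lambda\|_a=2\lambda$ and $TV(d_\lambda)\le4$. Furthermore,

$$
\|\Phi d_\lambda\|\le C\lambda^{3/2}(a+\lambda)^{1/2},\qquad\Big|\int_F\chi d_\lambda\Big|\le\lambda\,TV(\chi)\quad\forall\chi\in X^N.\tag{4.18}
$$

The first inequality follows from Lemma 3.1. The second follows by integrating $\chi(x,r)-\chi(x,r+\lambda)$, and it uses only the variation on the support of $d_\lambda$.

The next lemma uses the tendency of $L^1$ fitting with a total variation penalty to remove small features; compare [2].

**Lemma 4.1** If $0\le\mu\le1$ and $0\le\gamma\le M$, then $E_a\ge cM\sigma$, even for $\delta=0$.

*Proof.* First let $f^*$ equal $M/3$ for $x<h/2$, equal $-M/3$ for $h/2<x<h$, and vanish elsewhere. Then $TV(f^*)\le M$ and $\Pi\Phi f^*=0$. With exact data, $f_N=0$, so the error is $\|f^*\|_a\ge Mh/6$.

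Next let $\mu>0$, and take $f^*=\frac M4d_\lambda$ with $\lambda=\varepsilon s$ and $\varepsilon\le\frac14$. With exact data, Eqs. (1.4) and (4.18) give
$$\mu U(f_N)\le J(0)\le\|\Phi f^*\|\le C\varepsilon^{3/2}\mu M.$$
By Eq. (2.8), we can fix an absolute $\varepsilon$ so that $TV(f_N)\le M/4$ and $\|\Phi f^*\|\le\mu M$. Then
$$\|f^*-f_N\|_a\ge\int_F(f^*-f_N)d_\lambda\ge\frac{M\lambda}2-\frac{M\lambda}4=\frac\varepsilon4Ms.$$
The two examples together prove the lemma. ∎

We now obtain the main result.

**Theorem 4.1** Let $\gamma=0$. For all $N\ge1$, $0\le\mu\le1$, $M>0$, $\delta\ge0$, and $0\le a\le\frac12$,
$$E_a\asymp M\sigma+\frac\delta{\sqrt{\sigma(a+\sigma)}},$$
where $\sigma$ is given by Eq. (1.4). In particular,
$$E_0\asymp M(h+\sqrt\mu)+\frac{\delta}{h+\sqrt\mu},\qquad E_{1/2}\asymp M(h+\mu^{2/3})+\frac{\delta}{\sqrt{h+\mu^{2/3}}}.$$

*Proof.* By Theorem 2.1, Proposition 3.2, and Lemma 4.1, only the lower bound involving $\delta$ remains. Take $f^*=0$ and $\delta>0$.

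Let $\lambda=\Lambda\sigma$, with an absolute constant $\Lambda\ge1$ to be chosen, and suppose first that $\lambda\le\frac14$. Take $g=\alpha\Phi d_\lambda$, with $\alpha=c\,\delta\lambda^{-3/2}(a+\lambda)^{-1/2}$. By Eq. (4.18), $\|g\|\le\delta$ if $c$ is small. These are exact data for the density $\alpha d_\lambda$, so Theorem 2.1 gives $\|f_N-\alpha d_\lambda\|_a\le C_2\alpha\sigma$, where $C_2$ does not depend on $\Lambda$. With $\Lambda=\max\{1,C_2\}$, we conclude that
$$\|f_N\|_a\ge\alpha\lambda\ge\frac{c\,\delta}{\sqrt{\sigma(a+\sigma)}}.$$

If $\Lambda\sigma>\frac14$, take $g=\alpha\Phi1$ with $\alpha=\delta/\|\Phi1\|$. The constant function $\alpha$ has zero cost and is the only minimizer. Its error is at least $c\delta$, which suffices because $\sigma$ is now bounded below. ∎

A single choice of $\mu$, independent of both $N$ and $a$, is optimal in order among all methods which use the same pixel data.

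**Corollary 4.1** Let $\gamma=0$, $0\le\delta\le M$, and $\mu=\delta/M$. Then $E_a\le CM\sigma$. Every map from the data $\Pi g$ into $L^1(F)$ has worst case error at least $cM\sigma$ in $\|\cdot\|_a$, over the same densities and data. For $a=0$, this optimal order is $Mh+\sqrt{M\delta}$.

*Proof.* The upper bound follows from $\mu/\sqrt{\sigma(a+\sigma)}\le s$. For either density $f^*$ in the proof of Lemma 4.1, both $f^*$ and $-f^*$ admit data with error at most $\delta$ and $\Pi g=0$. Any reconstruction from these data has error at least $\|f^*\|_a$ for one of the two signs. ∎

Smoothing the cost produces a further term, which contains a logarithm.

**Theorem 4.2** Let $0\le\mu\le1$, $0\le\gamma\le M$, and $0\le\delta\le M(h+\sqrt\mu)^2$. Then
$$E_0\asymp M\big[h+\sqrt\mu+\omega(\gamma\mu/M)\big],\qquad\omega(t)=[t\log(2+1/t)]^{1/3}.$$

*Proof.* The upper bound is Theorem 2.1(ii), since $M\le B\le2M$. By Lemma 4.1, it remains to show that $E_0\ge cM\omega(t)$ when $t=\gamma\mu/M>0$.

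For $0<\varepsilon\le\frac12$, put
$$n=\lceil1/(\varepsilon\omega(t))\rceil\ge2,\qquad\lambda=\frac1{2n},\qquad\ell=\log n.$$
Then $\varepsilon\omega(t)/4\le\lambda\le\varepsilon\omega(t)/2$. Since $\omega(t)\le Ct^{2/7}$, we also have $\ell\ge c\log(2+1/t)$, with $c$ independent of $\varepsilon$.

Let $\psi(r)=(-1)^k$ on $(k\lambda,(k+1)\lambda)$ for $2\le k<2n$, and let $\psi=0$ elsewhere. The variation of $\psi(r)/r$ is at most $C\ell/\lambda$. Hence
$$f^*(x,r)=\frac{c_1M\lambda}{\ell}\,\frac{\psi(r)}r$$
satisfies $TV(f^*)\le M$ for a suitable absolute $c_1>0$. Note that $\int_Ff^*\psi=c_1M\lambda$.

Set $z=\max\{y,2\lambda\}$. The function $(r^2-y^2)^{-1/2}$ decreases for $r>z$, so the alternating series estimate gives
$$\Big|\int_y^1\frac{\psi(r)\,dr}{\sqrt{r^2-y^2}}\Big|\le\int_z^{z+2\lambda}\frac{dr}{\sqrt{z(r-z)}}\le3\sqrt{\lambda/z}.$$
Since $\int_0^1z^{-1}dy=1+\ell$, it follows that $\|\Phi f^*\|_{L^2}^2\le CM^2\lambda^3/\ell$. With exact data, Eq. (2.7) now gives
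$$U(f_N)\le\frac{J(0)}\mu\le\frac{\|\Phi f^*\|_{L^2}^2}{2\gamma\mu}\le\frac{CM\lambda^3}{t\ell}\le C\varepsilon^3M.$$
By Eq. (2.8), we can fix an absolute $\varepsilon$ so that $TV(f_N)\le c_1M/2$. The function $\psi$ is a sum of disjoint translates of $d_\lambda$, so $|\int_Ff_N\psi|\le\lambda TV(f_N)$. Therefore
$$\|f^*-f_N\|\ge\int_F(f^*-f_N)\psi\ge\tfrac12c_1M\lambda\ge cM\omega(t).\qquad∎$$

### 4.2 Necessary and Sufficient Conditions for Convergence

From now on the data are exact, $g=\Phi f^*$, and the parameters $\mu=\mu_N$ and $\gamma=\gamma_N$ depend on $N$. We fix $a\in[0,\frac12]$ and write $s_N$ for the length in Eq. (1.4).

We first show that a slowly vanishing penalty can cause divergence. The penalty ties neighboring columns together, and the $L^1$ residual then selects a median of their data. That median can come from a few columns in which the density is large. We combine such patterns by a gliding hump argument.

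**Proposition 4.1** Suppose that $\mu_N\to0$, that $\gamma_N\to0$, and that $s_N/h$ is unbounded. Then there is an $f^*\in L^1(F)$ such that $\limsup_{N\to\infty}\|f_N\|_a=\infty$ for every choice of minimizers.

*Proof.* We use only indices $N$ from a subsequence along which $s_N/h\to\infty$. We construct increasing indices $N_n$ and functions $f^{(n)}\in BV(F)$ inductively, and we set $f^*=\sum_{n\ge1}f^{(n)}$. At stage $n$, let $m=9^n$, and let $\Lambda\ge1$ be a number depending only on $m$, to be fixed below. The index $N=N_n$ is then taken large. Each condition imposed on it will depend only on $n$ and the earlier stages.

*Step 1: construction.* Let $a'$ be the least multiple of $h$ with $a'\ge a$, and let $\lambda$ be a multiple of $h$ in $[\Lambda s,2\Lambda s]$. Put
$$\rho=m\lambda,\qquad b=a'+\rho,\qquad\theta=\sqrt{\rho/b},\qquad\eta=2^{-n}/\theta.$$
For large $N$, we have $h\le m^{-2}$, $b+s\le1$, and

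$$
a+s\le b\le(2m\Lambda+1)(a+s).\tag{4.19}
$$

Let $\psi(y)=(-1)^i$ on $(a'+i\lambda,a'+(i+1)\lambda)$ for $0\le i<m$, and let $\psi=0$ elsewhere. Taking combinations of the functions $p_t$ and using Eq. (3.12), we find $w_0$ and $w_1$, supported in $[0,b]$, such that
$$\Phi w_0=|\psi|,\qquad\Phi w_1=\psi,\qquad\|w_0\|\le2\theta,\qquad\|w_1\|\le4m\theta.$$

Group the columns of cells into consecutive blocks of $m$ columns, leaving fewer than $m$ columns over. The blocks have total width $\ell\ge1-mh$. Define $G\in X^N$ as follows. In each block, $G=\psi$ in one column, $G=|\psi|$ in $(m-1)/2$ columns, and $G=-|\psi|$ in the others. In the leftover columns, $G=\psi$. The columns in which $G=\psi$ have total width at most $2/m$. Hence $G=\Phi w$ for some $w\in L^1(F)$ with $\|w\|\le10\theta$.

Choose $f^{(n)}\in BV(F)$ with $\|f^{(n)}-\eta w\|\le\min\{2^{-n},\mu_N\}$. Then $\|f^{(n)}\|\le11\cdot2^{-n}$, so the series for $f^*$ converges in $L^1(F)$. Also,
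$$\|\Phi f^{(n)}\|\le\eta\rho+2\mu_N=2^{-n}\sqrt{\rho b}+2\mu_N,$$
which tends to zero as $N\to\infty$. We require this bound to be at most $2^{-n}\mu_{N_l}$ for every $l<n$.

Now consider the data $g=\Phi f^*$ on the grid $N=N_n$. Let $q=Q^N\sum_{l<n}f^{(l)}$. By construction,
$$\|\Pi g-\Phi^Nq-\eta G\|\le3\mu.$$
By Eq. (2.9), $\|q\|\le C$ and $TV(q)\le C_n$, where $C_n$ denotes constants depending only on the earlier stages. Let $S=(0,1)\times(a',b)$. We may assume $\gamma\le1$. For all $\chi\in X^N$, we then have

$$
J(q+\chi)\le\|\Phi^N\chi-\eta G\|+\mu TV(\chi)+C_n\mu,\tag{4.20}
$$

$$
J(q+\chi)\ge\int_S|\Phi^N\chi-\eta G|+\mu TV(\chi)-\gamma\rho-C_n\mu.\tag{4.21}
$$

*Step 2: an upper bound for the minimum.* Regard $\tilde w=\Pi_sw_1$ as a function on $F$ which is independent of $x$. It vanishes for $r>b+s$, and $b+s\le2b$. Lemma 3.1 gives
$$\|\Phi\tilde w-\psi\|\le C\sqrt{sb}\,\|w_1\|\le Cm\sqrt{s\rho}.$$
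We have $TV(\tilde w)\le2\|w_1\|/s$ and $\mu/s=\sqrt{s(a+s)}\le\sqrt{sb}$. Hence $\mu TV(\tilde w)\le Cm\sqrt{s\rho}$ as well. Finally,
$$m\sqrt{s\rho}\le\rho\sqrt{m/\Lambda},\qquad\|\psi-G\|=\ell\rho(1-1/m).$$
Taking $\chi=\eta Q^N\tilde w$ in Eq. (4.20) and using Eq. (2.9), we obtain

$$
J(f_N)\le\eta\rho\big[\ell(1-1/m)+C\sqrt{m/\Lambda}\,\big]+C_n\mu.\tag{4.22}
$$

*Step 3: a lower bound.* For $r>a'$, set $z=\min\{r,b\}$. On $0<y<z$, the kernel $K(y,r)$ increases with $y$ and is at most $\sqrt{b/(z-y)}$. Direct integration and the alternating series estimate give

$$
\int_{a'}^bK(y,r)\,dy\le2\sqrt{\rho b},\qquad\Big|\int_{a'}^b\psi(y)K(y,r)\,dy\Big|\le3\sqrt{\lambda b}.\tag{4.23}
$$

Both integrals vanish for $r\le a'$.

Let $u=f_N-q$. Let $\bar u$ be its average in $x$ across each block, with $\bar u=u$ in the leftover columns. Then $\|u-\bar u\|\le mh\,TV(u)$ and $\|\bar u\|_a\le\|u\|_a$. Let $S'$ be the part of $S$ lying in the blocks. It is a union of cells on which $|G|=1$, and the average of $G$ across a block is $\psi/m$. By Eq. (4.23),

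$$
\begin{aligned}
\int_S|\Phi^Nu-\eta G|&\ge\eta\ell\rho-\frac1m\int_{S'}\psi\,\Phi\bar u-\int_{S'}G\,\Phi(u-\bar u)\\
&\ge\eta\ell\rho-\frac3m\sqrt{\lambda b}\,\|u\|_a-2mh\sqrt{\rho b}\;TV(u).
\end{aligned}
$$

By Eq. (4.19), $\sqrt{\rho b}\le(2m\Lambda+1)\mu/s$. Since $h/s\to0$, we have $2mh\sqrt{\rho b}\le\mu$ for large $N$. Combining the last estimate with Eqs. (4.21) and (4.22) gives
$$\frac3m\sqrt{\lambda b}\,\|u\|_a\ge\eta\rho\Big[\frac\ell m-C\sqrt{\frac m\Lambda}-\frac\gamma\eta-\frac{C_n\mu}{\eta\rho}\Big].$$
Fix $\Lambda$ so that $C\sqrt{m/\Lambda}\le1/(4m)$. As $N\to\infty$,
$$\ell\to1,\qquad\frac\gamma\eta\le2^n\gamma\to0,\qquad\frac\mu{\eta\rho}\le2^ns\to0.$$
The bracketed expression is therefore at least $1/(2m)$ for large $N$. Thus
$$\|u\|_a\ge\frac{\eta\rho}{6\sqrt{\lambda b}}=\frac{2^{-n}\sqrt m}6=\frac16\Big(\frac32\Big)^n.$$
Since $\|q\|\le C$, we conclude that $\|f_{N_n}\|_a\to\infty$. ∎

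We can now state the conditions for convergence. In the following theorem, convergence is required for every choice of minimizers.

**Theorem 4.3** Fix $a\in[0,\frac12]$ and nonnegative sequences $\mu_N$ and $\gamma_N$, and let $g=\Phi f^*$.

(i) Suppose $\gamma_N$ is bounded. Then $\|f_N-f^*\|_a\to0$ for every $f^*\in BV(F)$ if and only if $\mu_N\to0$.

(ii) Suppose $\gamma_N=O(h)$. Then $\|f_N-f^*\|_a\to0$ for every $f^*\in L^1(F)$ if and only if
$$\mu_N=O(h^2)\ \text{ when }a=0,\qquad\mu_N=O(h^{3/2})\ \text{ when }a>0.$$

(iii) Suppose $\gamma_N=0$ and $\mu_N\to0$. If $\mu_N/h^{3/2}\to\infty$, then $TV(f_N)\to TV(f^*)$ for every $f^*\in BV(F)$. If $\mu_N/h^{3/2}\to0$, this fails for the characteristic function of $\{r<\frac12\}$.

*Proof.* (i) Sufficiency follows from Theorem 2.1(ii), with $M=1+TV(f^*)+\sup\gamma_N$. Conversely, suppose that $\mu_N\ge\bar\mu$ along a subsequence, where $0<\bar\mu\le1$. Take the second density in the proof of Lemma 4.1, constructed for $\bar\mu$ and $M=1+\sup\gamma_N$. It does not depend on $N$, and $U(f_N)\le\|\Phi f^*\|/\bar\mu$ along the subsequence. That proof then bounds the error away from zero.

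(ii) By Eq. (1.4), the stated condition is equivalent to $s_N=O(h)$. Its necessity follows from (i) and Proposition 4.1.

For sufficiency, let $q=Q^Nf^*$ and $B=1+\gamma_N+TV(q)$. By **(S2)**, $q\to f^*$ in $L^1(F)$. For any $v\in BV(F)$, Eqs. (2.6) and (2.9) give
$$h\,TV(q)\le Ch\,TV(v)+C\|f^*-v\|.$$
Since $BV(F)$ is dense in $L^1(F)$, it follows that $hB\to0$. Also, $\gamma_N\mu_N=O(h^{5/2})$. Lemma 2.1 and the bound $\omega(t)\le Ct^{2/7}$ yield
$$\|f_N-q\|_a=O\big(hB+(hB)^{5/7}\big)\to0.$$

(iii) Comparing $J(f_N)$ with $J(\Pi f^*)$ and using Eqs. (2.6) and (3.15), we find
$$TV(f_N)\le(1+2\pi h^{3/2}/\mu_N)\,TV(f^*).$$
The first assertion follows from (i), with $a=0$, and the lower semicontinuity of $TV$.

For the second, take $f^*$ from Section 3.1. Suppose that $\chi_N\in X^N$ satisfy $\|\Phi^N\chi_N-\Pi g\|=o(h^{3/2})$ along some sequence of odd $N=2k-1$. By **(S1)**, $\|\chi_N-Q^Nf^*\|_{1/4}=o(h)$. The averages of $\chi_N$ over rows $k-1$ and $k+1$ therefore differ from $v_{k-1}$ and $v_{k+1}$ by $o(1)$. By Eq. (3.10),
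$$\liminf TV(\chi_N)>1.19>TV(f^*)$$
along that sequence. If $\mu_N=o(h^{3/2})$, this applies to $\chi_N=f_N$, because $J(f_N)\le J(Q^Nf^*)\le C\mu_N$. ∎

The last argument also applies to the functions $\tilde f_N$ in Eq. (1.3). For the density of Section 3.1, their residuals must be bounded below by a positive multiple of $h^{3/2}$ for all large odd $N$. Hence Eq. (1.3) forces $\mu_N/h^{3/2}\to\infty$ along odd $N$, as stated in Section 1.3.

## 5 Concluding Remarks

We have found the worst case error of the unsmoothed method of [5], up to absolute constants, on uniform grids and for $0\le\mu\le1$. With exact data, slow decay of $\mu_N$ serves to make the total variations converge. Convergence in $L^1$ does not require it, and for some integrable densities it causes divergence.

The proof of Theorem 4.1 uses only that the penalty is continuous on $X^N$ and lies between two fixed positive multiples of $TV$. With constants depending on those multiples, the theorem therefore also holds for the usual isotropic finite difference penalty. The anisotropy discussed in [5] thus has no effect on the order of the worst case error.

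Several questions remain open. For $0<\gamma\le M$ and $\delta>M(h+\sqrt\mu)^2$, we have the upper bound of Theorem 2.1(ii), but we have not proved a matching lower bound. Theorem 4.3(iii) does not decide the case $\mu_N\asymp h^{3/2}$. Finally, Proposition 3.1 relies on a uniform radial grid, and its proof gives no numerical value for the constant.

## References

[1] Casas, E., K. Kunisch, and C. Pola. "Regularization by Functions of Bounded Variation and Applications to Image Enhancement," *Appl. Math. Optim.,* **40** (1999), pp. 229-257.

[2] Chan, T. F., and S. Esedoglu. "Aspects of Total Variation Regularized $L^1$ Function Approximation," *SIAM J. Appl. Math.,* **65** (2005), pp. 1817-1837.

[3] Eggermont, P. P. B. "A New Analysis of the Trapezoidal-Discretization Method for the Numerical Solution of Abel-Type Integral Equations," *J. Integral Equations,* **3** (1981), pp. 317-332.

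[4] Eggermont, P. P. B. "On Galerkin Methods for Abel-Type Integral Equations," *SIAM J. Numer. Anal.,* **25** (1988), pp. 1093-1117.

[5] Fitzpatrick, B. G., and S. L. Keeling. "On Approximation in Total Variation Penalization for Image Reconstruction and Inverse Problems," *Numer. Funct. Anal. Optim.,* **18** (1997), pp. 941-958.

[6] Gorenflo, R., and S. Vessella. *Abel Integral Equations: Analysis and Applications,* Lecture Notes in Mathematics 1461, Springer, Berlin, 1991.

[7] Hämarik, U., B. Kaltenbacher, U. Kangro, and E. Resmerita. "Regularization by Discretization in Banach Spaces," *Inverse Problems,* **32** (2016), 035004.

[8] Miller, P., and T. Hohage. "Convergence Rates for Oversmoothing Banach Space Regularization," arXiv:2203.02339, 2022.

[9] Natterer, F. "Regularisierung schlecht gestellter Probleme durch Projektionsverfahren," *Numer. Math.,* **28** (1977), pp. 329-341.

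[10] Plato, R. "The Product Midpoint Rule for Abel-Type Volterra Integral Equations of the First Kind with Perturbed Data," arXiv:1709.03142, 2017.

[11] Pöschl, C., E. Resmerita, and O. Scherzer. "Discretization of Variational Regularization in Banach Spaces," *Inverse Problems,* **26** (2010), 105017.

[12] Rudin, W. *Real and Complex Analysis,* 3rd ed., McGraw-Hill, New York, 1987.

[13] Zhang, L., and H. Schaeffer. "Stability and Error Estimates of BV Solutions to the Abel Inverse Problem," *Inverse Problems,* **34** (2018), 105003.
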